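# Primal or Dual Optimization Formulations of Smooth Variational Inequalities Force Local Potentials on a Dense Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukushima's regularized gap function turns every variational inequality into an optimization problem. The feasible set enters that problem from two sides, through one feasible point and one valid inequality. We ask when one side suffices, the side being chosen separately for each factor if the set is a product. We allow an arbitrary objective independent of the set, arbitrary auxiliary variables, and any fixed finite number of points or inequalities. We show that, for a $C^\infty$ mapping, an exact formulation of this kind forces a hierarchy of ordinal potentials and saddle functions to exist locally on a dense open set. For Lipschitz strongly monotone mappings we obtain a global alternative in two cases: $C^1$ mappings with a single set in dimension at least three, and affine mappings whose blocks all have dimension at least three. Either one point or inequality per set gives an exact formulation, or no finite number does and accuracy $\varepsilon$ on a large ball takes $\Theta(\log(1/\varepsilon))$ of them. We also extend to all such formulations the theorem of Baillon, Combettes and Cominetti that cycles of projections onto three or more sets have no variational characterization.

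## 1 Introduction

Given a mapping $F:R^n\to R^n$ and a nonempty closed convex set $S\subset R^n$, the variational inequality problem asks for a point $x^*$ with

$$x^*\in S,\qquad \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S. \tag{1.1}$$

We let $S=S_1\times\cdots\times S_N$ with $S_i\subset R^{n_i}$, and split $x$ and $F$ into blocks accordingly. Then (1.1) says that, for every $i$,

$$x_i^*\in S_i\quad\text{and}\quad S_i\subset H_i(x^*),\qquad\text{where } H_i(x)=\{y\in R^{n_i}\mid\langle F_i(x),y-x_i\rangle\ge0\}. \tag{1.2}$$

The usual problem is the case $N=1$. For $N\ge2$ the problem includes Nash equilibria of convex games, and we call the indices $i$ players.

There are two classical cases in which (1.1) is an optimization problem. If $F=\nabla\theta$, one minimizes $\theta$ over $S$. The first condition in (1.2) is then a constraint, and optimality supplies the second. In a two-person zero-sum game, one optimizes over points of $S_1$ and valid inequalities for $S_2$, as in the linear program of a matrix game. In both cases the objective does not depend on $S$, and each set $S_i$ enters from one side only.

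For a general asymmetric mapping, Fukushima [9] obtained a differentiable formulation by minimizing over $S$ the function

$$f(x)=\max\{\langle F(x),x-y\rangle-\tfrac12\|y-x\|^2\mid y\in S\}.$$

Here $S$ occurs inside the objective. Dualizing the maximum puts his problem in the form

$$\text{minimize }\ \alpha-\langle p,x\rangle+\tfrac12\|F(x)+p\|^2\quad\text{subject to }\ x\in S,\ \ S\subset\{y\mid\langle p,y\rangle\le\alpha\}, \tag{1.3}$$

with variables $(x,p,\alpha)$. One point and one inequality therefore suffice for every $F$. The formulations in [1,2,10] also use $S$ from both sides. But two-sided constraints can express all of (1.2) by themselves. So it remains to ask when optimality can supply half of (1.2), as it does in the classical cases.

The earlier negative results that we know concern objectives in the original variables. In demand theory, a nonintegrable field has cycles of improvements, along which no objective can keep decreasing [12]. Such cycles also obstruct potentials of games [13,15], and Ewerhart [7] gives necessary conditions for smooth ordinal potentials. The closest result is that of Baillon, Combettes and Cominetti [3]. They prove that the cycles of periodic projections onto $N\ge3$ sets are not the minimizers over $S_1\times\cdots\times S_N$ of any fixed function. These results do not cover problems with additional points of $S$ among their variables, and the difference matters. Example 5.1 gives a mapping with improvement cycles that has an exact formulation using two points.

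This paper treats one-sided formulations of every finite size. Our main result, Theorem 4.1, states that for a $C^\infty$ mapping any exact formulation forces local potentials on a dense open set. There the problem is, up to positive rescaling of the $F_i$, a sequence of potential games and zero-sum games between two teams. No monotonicity is needed for this conclusion. The proof replaces a single cycle by cycles nested at many scales, of which a formulation of bounded size can control only a bounded number.

Section 2 defines formulations and potentials. Section 3 proves the lower bounds and applies them to periodic projections. Section 4 constructs potentials from an exact formulation. Section 5 gives converses and global results for strongly monotone mappings, and Section 6 discusses the scope of the results.

## 2 Preliminaries

We fix a vector of signs $s\in\{+1,-1\}^N$, called the *type*. Player $i$ is *primal* if $s_i=+1$ and *dual* if $s_i=-1$. A *box* is a product of nonempty open convex sets $U_i\subset R^{n_i}$. The Jacobian $\nabla F$ has blocks $\partial F_i/\partial x_j$. We use standard existence, uniqueness and projection results for (1.1) from [8].

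A *formulation of type $s$ and size $m$* is a problem

$$\begin{array}{ll}\text{minimize}&\Phi(z)\quad\text{over }z\in Z\\ \text{subject to}&A_i(z)\subset S_i\quad\text{for primal }i,\\ &S_i\subset A_i(z)\quad\text{for dual }i,\end{array} \tag{2.1}$$

together with an output mapping $\hat x:Z\to R^n$. Here $Z$ is any set, and $\Phi$ takes values in any totally ordered set. For primal $i$, the set $A_i(z)$ consists of at most $m$ points. For dual $i$, it is an intersection of at most $m$ closed half-spaces. These data may depend on $F$ in any way, but not on $S$. No continuity, convexity or computability is required. By Farkas' lemma, dual constraints cover the usual description of valid inequalities by multipliers.

The formulation is *$\varepsilon$-accurate for $S$* if (2.1) has an optimal solution and, for every optimal $z$, the point $\hat x(z)$ is within distance $\varepsilon$ of a solution of (1.1). It is *$\varepsilon$-accurate on $U$* if this holds for every product of nonempty polytopes $S\subset U$. *Exact* means $0$-accurate. Restricting to polytopes strengthens the lower bounds. Our constructions work equally for all compact convex factors.

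Two operations will be used.

*Composition.* Suppose that a second formulation, with objective $\Phi'_z$, is chosen after an optimal solution $z$ of a first one has been found. Well-order $Z$ to break ties, and order the pairs $(z,z')$ lexicographically by $(\Phi(z),z,\Phi'_z(z'))$. This gives a single formulation, whose size is at most the sum of the two sizes. In particular, $m$ steps of a method that solves one optimization problem over $S$ per step, such as the scheme of [5], form a primal formulation of size $m$.

*Reduction.* Let $I$ be a nonempty set of players, and fix $x_j=\bar x_j$ for $j\notin I$. The blocks $F_i$, $i\in I$, then define a *reduced mapping* in the remaining variables. Taking $S_j=\{\bar x_j\}$ for $j\notin I$ turns a formulation for $F$ into one for the reduced mapping, with the same size and accuracy.

A *potential system of type $s$* on a box $U$ consists of an ordered partition $I_1,\dots,I_q$ of the players and $C^1$ functions $\theta_1,\dots,\theta_q$ on $U$. We require that $\theta_g$ depend only on the blocks in $I_1\cup\dots\cup I_g$, and that

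$$\nabla_i\theta_g(x)=s_i\lambda_i(x)F_i(x)\quad\text{with }\lambda_i(x)>0\qquad\text{for all }i\in I_g,\ x\in U. \tag{2.2}$$

Thus the primal players of $I_g$ try to decrease $\theta_g$, and its dual players try to increase it. When $q=1$ we speak of a *potential*.

A potential system yields a formulation of size one. For dual players the construction is a form of Mond–Weir duality [14].

**Proposition 2.1** *Let $F$ be strictly monotone on a box $U$ and have a potential system of type $s$ there. If (1.1) has a solution $x^*\in U$, then $x^*$ is the only optimal solution of*

$$\begin{array}{ll}\text{lexicographically minimize}&(\theta_1(x),\dots,\theta_q(x))\quad\text{over }x\in U\\ \text{subject to}&x_i\in S_i\ \text{ for primal }i,\qquad S_i\subset H_i(x)\ \text{ for dual }i.\end{array} \tag{2.3}$$

**Proof** By (1.2), $x^*$ is feasible. Let $x\ne x^*$ be feasible, and let $I_g$ be the first group in which the two points differ. It suffices to prove $\theta_g(x)>\theta_g(x^*)$. By (2.2), neither $\theta_g$ nor the constraints of the players in $I_g$ involve later blocks. We may therefore assume that $x$ and $x^*$ agree outside $I_g$.

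Put $y_i=x_i$ for the primal players of $I_g$, and $y_i=x_i^*$ for all other players. By (2.2), every minimizer of $\theta_g$ on the product of segments $\prod_i[x_i^*,y_i]$ solves the variational inequality on that product. So does $x^*$, because the product lies in $S$. Strict monotonicity makes the solution unique. Hence $\theta_g(y)\ge\theta_g(x^*)$, strictly unless $y=x^*$.

Similarly, every maximizer of $\theta_g$ on $\prod_i[x_i,y_i]$ solves the variational inequality on that product. So does $x$, because $y_i=x_i^*\in H_i(x)$ for the dual players of $I_g$. Hence $\theta_g(x)\ge\theta_g(y)$, strictly unless $x=y$. At least one of the two inequalities is strict. □

Besides the theorems of Carathéodory and Helly, we need three classical results.

(G) *Gordan's theorem.* A subspace of $R^N$ contains a strictly positive vector if its orthogonal complement contains no nonzero nonnegative vector.

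(B) *Bony's theorem* [4, Section 2]. Let $C$ be relatively closed in an open subset of a Euclidean space. A vector $\nu$ is a *proximal normal* to $C$ at $x\in C$ if, for some $c$, one has $\langle\nu,y-x\rangle\le c\|y-x\|^2$ for all $y\in C$ near $x$. If two $C^\infty$ vector fields are orthogonal at each point of $C$ to all proximal normals there, then so is their Lie bracket.

(F) *Frobenius' theorem* [11, Chapter VI]. Let $D(x)$ be a $C^\infty$ field of subspaces of constant dimension, whose sections are closed under Lie brackets. If $\nu\perp D(x^0)$, there is a $C^\infty$ function $\theta$ near $x^0$ with $\nabla\theta(x)\perp D(x)$ and $\nabla\theta(x^0)=\nu$.

## 3 Lower bounds for equivalent optimization problems

Let $U$ be a box on which $F$ has a Lipschitz constant strictly smaller than $L$. For $x,y\in U$ put

$$\Delta_i(x,y)=s_i\langle F_i(x),y_i-x_i\rangle+2L\|y-x\|^2. \tag{3.1}$$

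This is a blockwise version of the quadratic in Fukushima's subproblem. We write $x\to y$, and call this a *step*, if $\Delta_i(x,y)<0$ for all $i$. A *cycle* is a closed chain of one or more steps.

A *tower of depth $\ell$* is a finite rooted tree, with all leaves at depth $\ell$, that carries the following data.

* Each node $a$ has a *cell* $Q^a=\prod_iQ_i^a\subset U$. It is a product of nonempty polytopes and lies in the cell of the parent of $a$.
* The children of each node are permuted cyclically by a map $\sigma$, and $x\to y$ for all $x\in Q^a$ and $y\in Q^{\sigma a}$.

The *separation* of the tower is the least distance between cells $Q^a$ and $Q^{\sigma a}$. It is positive, since the cells are compact and $x\to x$ is impossible.

**Proposition 3.1** *Given a tower of depth $\ell$ and separation $\delta$, there are products of polytopes $S^w\subset U$, indexed by its leaves, with the following property. For every formulation of type $s$ and size $m$, and every $0\le\varepsilon<\delta/2$, one child of each non-leaf node can be marked so that the formulation is not $\varepsilon$-accurate for $S^w$ whenever the path to $w$ contains more than $(n+N)m$ marked nodes. In particular, if the formulation is $\varepsilon$-accurate on $U$, then*

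$$\ell\le(n+N)m. \tag{3.2}$$

**Proof** We first construct the sets. If $x\in Q^a$ and $y\in Q^{\sigma^{-s_i}a}$, then

$$\langle F_i(x),y_i-x_i\rangle\ge L\|y_i-x_i\|^2. \tag{3.3}$$

For dual $i$ this follows from $x\to y$. For primal $i$ it follows from $y\to x$ and the Lipschitz condition.

For a leaf $w$, let $w(k)$ be the node at depth $k$ on the path to $w$, and choose $x^w\in Q^w$. Define

$$P_i^w=\operatorname{conv}\Big(\{x_i^w\}\cup\bigcup_{k=1}^{\ell}Q_i^{\sigma^{-s_i}w(k)}\Big),\qquad R_i^a=\bigcap_{v}P_i^v,$$

where $v$ runs over the leaves whose paths contain the node $a$. Put

$$S_i^w=P_i^w\quad\text{for primal }i,\qquad S_i^w=P_i^w\cap\bigcap_{k=1}^{\ell}R_i^{\sigma^{-1}w(k)}\quad\text{for dual }i.$$

We call $k$ the *level* of the corresponding term in the union or intersection.

If $i$ is dual and $v(k)=\sigma^{-1}w(k)$, then $P_i^v\supset Q_i^{w(k)}\ni x_i^w$. Hence $x^w\in S^w$. For $x=x^w$, inequality (3.3) defines a convex set of points $y_i$, so it holds throughout $P_i^w$. Summing over $i$ gives

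$$\langle F(x^w),y-x^w\rangle\ge L\|y-x^w\|^2\qquad\text{for all }y\in S^w.$$

Thus $x^w$ solves (1.1) on $S^w$. It is the only solution, because the Lipschitz condition then gives $\langle F(y),x^w-y\rangle<0$ for every other $y\in S^w$.

Next let $z$ be feasible in (2.1) for $S^w$. For primal $i$, Carathéodory's theorem writes each point of $A_i(z)$ as a convex combination of $x_i^w$ and points from at most $n_i+1$ levels. For dual $i$, consider a half-space defining $A_i(z)$. Apply Helly's theorem to its complement and the terms of the intersection defining $S_i^w$. It shows that the half-space contains the intersection of $P_i^w$ with the terms of at most $n_i$ levels. Let $E$ be the set of all levels used in this way, so that $|E|\le(n+N)m$. We claim that

$$z\text{ is feasible for }S^v\quad\text{whenever }k\notin E\text{ and }v(k)=\sigma w(k). \tag{3.4}$$

Indeed, the terms of level less than $k$ are the same for $v$ and $w$. For primal $i$, the point $x_i^w$ and all terms of level greater than $k$ lie in $Q_i^{w(k)}$, which is the level $k$ term for $v$. For dual $i$, the level $k$ term for $v$ is $R_i^{w(k)}$. This set is contained in $P_i^w$ and in every term for $w$ of level greater than $k$. This proves (3.4).

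Call a leaf $w$ *good* if the formulation is $\varepsilon$-accurate for $S^w$. For each good leaf choose an optimal solution $z^w$, with its set of levels $E(w)$. Call a node $a$ of depth $k$ *free* if some good leaf $w_a$ satisfies $w_a(k)=a$ and $k\notin E(w_a)$.

Suppose that all children of some node are free. By (3.4),

$$\Phi(z^{w_{\sigma a}})\le\Phi(z^{w_a})$$

for each child $a$. Since $\sigma$ is cyclic, these values are equal. Hence $z^{w_a}$ is optimal for both $S^{w_a}$ and $S^{w_{\sigma a}}$. Its output is within $\varepsilon$ of both $x^{w_a}\in Q^a$ and $x^{w_{\sigma a}}\in Q^{\sigma a}$, which contradicts $2\varepsilon<\delta$.

We can therefore mark, at each non-leaf node, a child that is not free. If $w$ is good and $w(k)$ is marked, then $k\in E(w)$. This proves the first assertion. The path that always takes the marked child gives (3.2). □

We now give a first-order test for the existence of towers. Let $F$ be $C^1$ near $\bar x$, with $F_i(\bar x)\ne0$ for all $i$. Put $M=\nabla F(\bar x)$ and $T(x)=\prod_iF_i(x)^\perp$. We call $\bar x$ *twisted* if there is no nonzero $\lambda\ge0$ in $R^N$ for which the bilinear form

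$$(u,v)\mapsto\sum_is_i\lambda_i\langle u_i,(Mv)_i\rangle \tag{3.5}$$

is symmetric on $T(\bar x)$. For $N=1$ this means that the Jacobian is asymmetric on the hyperplane $F(\bar x)^\perp$, that is, the Frobenius integrability condition fails at $\bar x$.

The loop in the next proof is a blockwise version of the classical cycles in [12]. Its cells are shaped like the boxes of sub-Riemannian geometry.

**Theorem 3.1** *Let $F$ be $C^1$ near a twisted point $\bar x$, and let $U$ be a neighborhood of $\bar x$. There are constants $c>0$ and $0<\rho<1$ such that every formulation of type $s$ and size $m$ that is $\varepsilon$-accurate on $U$ satisfies*

$$\varepsilon\ge c\rho^m.$$

*In particular, no formulation of type $s$ and finite size is exact on $U$.*

**Proof** We may shrink $U$ to a box on which $F$ is Lipschitz and $\|F\|\le B$. For $u,v\in T(\bar x)$ define $\omega(u,v)\in R^N$ by

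$$\omega_i(u,v)=s_i\big[\langle u_i,(Mv)_i\rangle-\langle v_i,(Mu)_i\rangle\big].$$

A vector $\lambda$ is orthogonal to all $\omega(u,v)$ exactly when (3.5) is symmetric. By (G) and bilinearity, there are finitely many $u^k,v^k\in T(\bar x)$, $k=1,2,\dots$, such that $\sum_k\omega(u^k,v^k)$ is strictly positive. The closed curve

$$\xi(t)=\sum_kk^{-1/2}(u^k\cos kt+v^k\sin kt)$$

then satisfies

$$s_i\int_0^{2\pi}\langle(M\xi)_i,\dot\xi_i\rangle\,dt=-\pi\sum_k\omega_i(u^k,v^k)<0 .$$

Hence there are smooth $2\pi$-periodic functions $h_i$ such that each $s_i[\dot h_i+\langle(M\xi)_i,\dot\xi_i\rangle]$ is a negative constant. Replacing $(\xi,h)$ by $(\tau\xi,\tau^2h)$ with small $\tau>0$, we may assume $\|\xi\|\le1/4$ and $|h_i|\le1/2$.

Let $\xi^j,h^j$ be the values at $t=2\pi j/K$, with $j$ taken modulo $K$. For large $K$ there is $\gamma>0$ such that, for all $i$ and $j$,

$$s_i\big[h_i^{j+1}-h_i^j+\langle(M\xi^j)_i,\xi_i^{j+1}-\xi_i^j\rangle\big]+2L\|\xi^{j+1}-\xi^j\|^2\le-3\gamma. \tag{3.6}$$

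This holds because the left-hand side is a negative constant times $1/K$, plus $O(1/K^2)$. Fix $K$ and $\gamma$.

For $x$ near $\bar x$ and small $r>0$, let $\Pi(x)$ be the orthogonal projection onto $T(x)$, and define points $x^j$ by

$$x_i^j=x_i+r(\Pi(x)\xi^j)_i+r^2h_i^j\,F_i(x)/\|F_i(x)\|^2 .$$

Then $\langle F_i(x),x_i^j-x_i\rangle=r^2h_i^j$. As $(x,r)$ tends to $(\bar x,0)$, the vectors $(x^j-x)/r$ and $(F(x^j)-F(x))/r$ tend to $\xi^j$ and $M\xi^j$. Thus $\Delta_i(x^j,x^{j+1})/r^2$ tends to the left-hand side of (3.6). Consequently, for all $x$ in a small neighborhood $V$ of $\bar x$ and all $0<r\le r_0$,

$$\Delta_i(x^j,x^{j+1})\le-2\gamma r^2,\qquad\|x^j-x\|\le r/2. \tag{3.7}$$

Define the product of polytopes

$$Q(x,r)=\{y\mid\|y-x\|_\infty\le r,\ |\langle F_i(x),y_i-x_i\rangle|\le r^2\text{ for all }i\},$$

and decrease $r_0$ so that $Q(\bar x,r_0)\subset V$. Let $0<\beta<1/2$. For $y\in Q(x^j,\beta r)$ we have

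$$\|y-x^j\|\le\sqrt n\,\beta r,\qquad|\langle F_i(x),y_i-x_i^j\rangle|\le\beta^2r^2+L\sqrt n\,\beta r^2. \tag{3.8}$$

Hence $Q(x^j,\beta r)\subset Q(x,r)$ if $\beta$ is small. For $y'\in Q(x^{j+1},\beta r)$ write

$$\Delta_i(y,y')=s_i\langle F_i(x),y_i'-y_i\rangle+s_i\langle F_i(y)-F_i(x),y_i'-y_i\rangle+2L\|y'-y\|^2 .$$

By (3.7) and (3.8), each term differs from its value at $(x^j,x^{j+1})$ by $O(\beta r^2)$, with a constant depending only on $n$ and $L$. We can therefore fix $\beta$, independently of $x$ and $r$, so that also

$$\Delta_i(y,y')\le-\gamma r^2 .$$

This inequality implies $\|y'-y\|\ge\gamma r^2/B$.

Start from the cell $Q(\bar x,r_0)$, and give each cell $Q(x,r)$ the $K$ children $Q(x^j,\beta r)$. This produces a tower of any depth $\ell$, with separation at least $\gamma r_0^2\beta^{2(\ell-1)}/B$. Proposition 3.1 with $\ell=(n+N)m+1$ yields

$$\varepsilon\ge\frac{\gamma r_0^2}{2B}\,\beta^{2(n+N)m}.\qquad\square$$

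The following corollary contains the main theorem of [3], which treats primal formulations of size one in the original variables.

**Corollary 3.1** *Let $N\ge3$ and $d\ge2$. Given polytopes $S_1,\dots,S_N\subset R^d$, consider the problem of finding points with $x_i=\operatorname{Proj}_{S_i}(x_{i-1})$ for all $i$, where $x_0=x_N$. No formulation of any type and any finite size is exact for all such polytopes.*

**Proof** This is (1.1) with $F_i(x)=x_i-x_{i-1}$. Take distinct points $\bar x_i$ on a line, and a unit vector $e$ orthogonal to the line. Let $u$ have $e$ in block $i$, let $v$ have $e$ in block $i-1$, and let their other blocks be zero. Both vectors lie in $T(\bar x)$. Since $N\ge3$, the form (3.5) equals $-s_i\lambda_i$ at $(u,v)$ and $0$ at $(v,u)$. Symmetry therefore forces $\lambda=0$. So $\bar x$ is twisted, and Theorem 3.1 applies. □

## 4 Existence of potentials

The test of Theorem 3.1 uses only first derivatives. To construct potentials for several players, we work directly with the sets reachable by steps. This follows the idea of Carathéodory's inaccessibility argument in thermodynamics.

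For a nonempty set $I$ of players, an *$I$-step* is a pair $(x,y)$ with $x_j=y_j$ for $j\notin I$ and $\Delta_i(x,y)<0$ for $i\in I$. An *$I$-cycle* is a closed chain of one or more $I$-steps.

**Proposition 4.1** *Let $F$ be $C^\infty$ on a box $U$ that contains no $I$-cycle, and let $F_i$ vanish nowhere on $U$ for $i\in I$. Then there are a nonempty set $J\subset I$ and a $C^\infty$ function $\theta$ on a box contained in $U$ such that*

$$\nabla_i\theta=s_i\lambda_iF_i\ \text{ with }\lambda_i>0\quad(i\in J),\qquad\nabla_j\theta=0\quad(j\in I\setminus J). \tag{4.1}$$

**Proof** Let $X$ be the subspace of vectors whose blocks outside $I$ vanish. For $u\in U$, let $A(u)$ be the set of points reached from $u$ by one or more $I$-steps in $U$. Let $C(u)$ be its closure in the slice $U\cap(u+X)$. The step inequalities are strict, so every $I$-step that starts in $C(u)$ ends in $A(u)$.

Call $v\in X$ *improving at $x$* if $s_i\langle F_i(x),v_i\rangle<0$ for all $i\in I$. Such vectors exist. For small $t>0$, both $(x,x+tv)$ and $(x-tv,x)$ are then $I$-steps. It follows that $u\in C(u)$. It also follows that $u-tv\notin C(u)$ when $v$ is improving at $u$ and $t>0$ is small, since otherwise $u\in A(u)$, which gives an $I$-cycle.

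Call $\nu\in X$ a *normal at $x$* if it is a proximal normal at $x$, within the slice, to some set $C(u)$. Projecting $u-tv$ onto $C(u)$ gives a nonzero normal at a point within $2t\|v\|$ of $u$. Thus the points having a nonzero normal are dense in $U$.

If $x\in C(u)$ and $v$ is improving at $x$, then $x+tv\in C(u)$ for small $t>0$. So every normal $\nu$ at $x$ satisfies $\langle\nu,v\rangle\le0$ for all improving $v$. Therefore

$$\nu_i=s_i\lambda_iF_i(x)\quad\text{with }\lambda_i\ge0\qquad(i\in I). \tag{4.2}$$

Call a $C^\infty$ field with values in $X$ *tangent* if it is orthogonal to all normals at each point of its domain. Choose a nonempty open set $V\subset U$ carrying the largest possible number of pointwise independent tangent fields. Let $D(x)$ be their span. By maximality, every tangent field on an open subset of $V$ takes its values in $D$.

This has two consequences. First, the sections of $D$ are closed under Lie brackets, by (B) applied to each $C(u)$ in its slice. Second, by (4.2), $D(x)$ contains every $v\in X$ with $v_i\perp F_i(x)$ for all $i\in I$. Hence $X\cap D(x)^\perp$ consists of the vectors $(s_i\lambda_iF_i(x))_{i\in I}$ with $\lambda$ in a subspace $\Lambda(x)$. This subspace is defined by linear equations whose coefficients are smooth in $x$.

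Let $J(x)$ be the set of $i\in I$ such that $\lambda_i>0$ for some nonnegative $\lambda\in\Lambda(x)$. By the Tarski–Seidenberg theorem, $J(x)$ is determined by the signs of finitely many polynomials in those coefficients. A continuous function on an open set either vanishes identically or has a constant nonzero sign on a smaller open set. We may therefore shrink $V$ so that $J(x)=J$ is constant.

Nonzero normals occur in $V$, so $J$ is nonempty by (4.2). If $j\in I\setminus J$, all normals at points of $V$ have $\nu_j=0$. The constant fields in block $j$ are then tangent, so $D(x)$ contains that whole block.

Fix $x^0\in V$. By adding nonnegative vectors, we find $\lambda\in\Lambda(x^0)$ that is positive on $J$ and zero elsewhere. By (F), there is a function $\theta$ near $x^0$ with $\nabla\theta\perp D$ and $\nabla_i\theta(x^0)=s_i\lambda_iF_i(x^0)$ for $i\in I$. The component of $\nabla\theta(x)$ in $X$ has the form $(s_i\lambda_i(x)F_i(x))_{i\in I}$ with continuous coefficients. These vanish outside $J$, and on $J$ they remain positive near $x^0$. This proves (4.1). □

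We can now prove the main result.

**Theorem 4.1** *Let $F$ be $C^\infty$ on an open set $\Omega$. Suppose that some formulation of type $s$ and finite size is exact on $\Omega$. Then the boxes in $\Omega$ on which $F$ has a $C^\infty$ potential system of type $s$ cover a dense subset of $\Omega$.*

**Proof** Take any box $U\subset\Omega$ on which $F$ is Lipschitz, and fix $L$ as in Section 3. We must find a potential system on a smaller box. After shrinking $U$, each $F_i$ vanishes either identically or nowhere on $U$.

We claim that, for each nonempty $I$, every box $U'\subset U$ contains a box with no $I$-cycle. Suppose instead that every box in $U'$ contains an $I$-cycle. We build a tower of any prescribed depth for a reduced mapping, one node at a time. Its cells are closed cubes in the variables $x_I$. Along the way we maintain a box $P$ of values for the other variables, which is absent if $I$ contains all players.

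Start with a cube $Q$ and a box $P$ such that $Q\times P\subset U'$. To give children to a node $a$, choose an $I$-cycle in $(\operatorname{int}Q^a)\times P$. Its points share a value $p\in P$ of the other variables. Surround their $I$-components by small cubes inside $Q^a$, and shrink $P$ to a small box around $p$. By continuity, the step inequalities then hold between consecutive cubes for every value in $P$. The inequalities arranged earlier remain valid.

After finitely many such operations the tree has the prescribed depth. Any value in the final box $P$ defines a reduced mapping for which it is a tower. For large depth this contradicts (3.2), and the claim follows.

We now construct the groups. Begin with $I=\{1,\dots,N\}$. If some $F_i$ with $i\in I$ vanishes identically, take $J=\{i\}$ and $\theta=0$. Otherwise pass to a box without $I$-cycles, and take $J$, $\theta$ and a smaller box from Proposition 4.1. Record $J$ and $\theta$ as the next group and function, replace $I$ by $I\setminus J$, and repeat.

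The process ends after at most $N$ rounds. By (4.1), on the final box each function satisfies (2.2) and is independent of the blocks in later groups. □

If $F$ is also strictly monotone, Proposition 2.1 gives an exact formulation of size one on each of these boxes. Near the points of a dense open set, therefore, finite size is possible only if size one is possible, with no auxiliary variables.

## 5 Strongly monotone problems

In this section $F$ is Lipschitz on $R^n$ with constant $L_0$ and strongly monotone with modulus $\mu>0$. Problem (1.1) then has a unique solution for every nonempty closed convex $S$. Let $m(\varepsilon,R)$ be the least size of a formulation of type $s$ that is $\varepsilon$-accurate on the ball $\|x\|<R$. The constants in our estimates may depend on $F$ and $R$.

**Proposition 5.1** *We have $m(\varepsilon,R)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If every point of the closed ball $\|x\|\le R$ lies in a box with a potential system of type $s$, then $m(0,R)$ is finite.*

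**Proof** The projection of a point $u$ onto $S$ solves (1.1) for the mapping $x\mapsto x-u$. This mapping has the potential $\frac12\sum_is_i\|x_i-u_i\|^2$. By Proposition 2.1, projection has an exact formulation of size one of every type. By composition, $m$ steps of

$$x^{k+1}=\operatorname{Proj}_S\big(x^k-\mu L_0^{-2}F(x^k)\big),\qquad x^0=0,$$

form a formulation of size $m$. Its error is at most $R(1-\mu^2/L_0^2)^{m/2}$.

Under the second hypothesis, compactness gives $\eta>0$ such that every closed ball of radius $2\eta$ centered in $\|x\|\le R$ lies in one of the boxes. First find a point $x$ within $\eta$ of $x^*$. Then choose a box containing the closed ball of radius $\eta$ about $x$, and compose with (2.3) on that box. □

For $C^\infty$ mappings, the necessary condition of Theorem 4.1 and the sufficient condition of Proposition 5.1 differ only on a nowhere dense set. In two cases we can close this gap and obtain size one globally. The first uses a global integration argument of the kind familiar from demand theory [6].

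**Theorem 5.1** *Let $N=1$ and $n\ge3$, and let $F$ be $C^1$, Lipschitz and strongly monotone on $R^n$. For either type, exactly one of the following holds.*

(a) *$\nabla F(x)$ is symmetric on $F(x)^\perp$ whenever $F(x)\ne0$. Then $F$ has a potential on $R^n$, and a formulation of size one is exact for all nonempty closed convex sets.*

(b) *For every sufficiently large $R$, no formulation of finite size is exact on the ball of radius $R$, and $m(\varepsilon,R)=\Theta(\log(1/\varepsilon))$.*

**Proof** If the symmetry condition fails, there is a twisted point, and (b) follows from Theorem 3.1 and Proposition 5.1. Suppose that it holds. By Proposition 2.1, it suffices to construct a potential $\theta$ for $s=+1$, since $-\theta$ serves for $s=-1$.

Translate the zero of $F$ to the origin. Then $\langle F(x),x\rangle\ge\mu\|x\|^2$ and $\|F(x)\|\le L_0\|x\|$. In polar coordinates $x=e^\tau u$, with $\|u\|=1$, the equation $\langle F(x),dx\rangle=0$ becomes

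$$d\tau=-\frac{\langle F(e^\tau u),du\rangle}{\langle F(e^\tau u),u\rangle}. \tag{5.1}$$

The symmetry condition is the integrability condition for this $C^1$ total differential equation. By the $C^1$ form of Frobenius' theorem [11, Chapter VI], it has unique local solutions. They are $C^1$ jointly in $u$ and the initial value, and have positive derivative with respect to the initial value.

The coefficient in (5.1) has norm at most $L_0/\mu$, so solutions continue along every path on the unit sphere. The sphere is simply connected because $n\ge3$. Fixing a point $u^0$ on it, we therefore obtain global solutions $\tau=\psi(u,t)$ with

$$\psi(u^0,t)=t,\qquad\partial\psi/\partial t>0,\qquad|\psi(u,t)-t|\le\pi L_0/\mu .$$

Solving for $t$ defines a $C^1$ function $t=\phi(x)$ on $R^n\setminus\{0\}$, with $|\phi(x)-\log\|x\||\le\pi L_0/\mu$. Its level sets are orthogonal to $F$, and its radial derivative is positive. Hence $\nabla\phi$ is a positive multiple of $F$.

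It remains to treat the origin. The function $b(t)=\max\{\|\nabla\phi(x)\|\mid\phi(x)=t\}$ is locally bounded. Choose a continuous function $\chi$ with $0<\chi(t)\le e^t/(1+b(t))$, and put

$$\theta(x)=\int_{-\infty}^{\phi(x)}\chi(t)\,dt\quad(x\neq0),\qquad\theta(0)=0.$$

Then $\theta$ is continuous, and $\|\nabla\theta(x)\|\le e^{\phi(x)}=O(\|x\|)$. Thus $\theta$ is $C^1$ with $\nabla\theta(0)=0=F(0)$, and it is a potential on $R^n$. □

For an affine mapping $F(x)=Mx+b$, form the directed graph on the players that has an arc from $i$ to $j\ne i$ whenever the block $M_{ij}$ is nonzero.

**Theorem 5.2** *Let $F(x)=Mx+b$ with $M$ positive definite, not necessarily symmetric, and let $n_i\ge3$ for all $i$. For each type $s$, exactly one of the following holds.*

(a) *For each strongly connected component $I$ of the graph, there are constants $\lambda_i>0$ with*

$$s_i\lambda_iM_{ij}=s_j\lambda_jM_{ji}^T\qquad\text{for all }i,j\in I. \tag{5.2}$$

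*Then a formulation of size one is exact for all products of nonempty closed convex sets.*

(b) *For every sufficiently large $R$, no formulation of finite size is exact on the ball of radius $R$, and $m(\varepsilon,R)=\Theta(\log(1/\varepsilon))$.*

**Proof** Suppose that (5.2) holds. Order the components $I_1,\dots,I_q$ so that each depends only on itself and earlier components. The functions

$$\theta_g(x)=\sum_{i\in I_g}s_i\lambda_i\Big\langle x_i,\ \tfrac12\sum_{j\in I_g}M_{ij}x_j+\sum_{j\notin I_g}M_{ij}x_j+b_i\Big\rangle$$

form a potential system on $R^n$, and Proposition 2.1 applies.

Now suppose that no positive weights satisfy (5.2) for some component $I$. By Theorem 3.1 and Proposition 5.1, it suffices to find a twisted point of the mapping reduced to $I$, with the other blocks fixed at zero. Assume that there is none. The reduced mapping is onto. Hence, for every product $T=\prod_{i\in I}T_i$ of linear hyperplanes, there is a nonzero $\lambda\ge0$ with

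$$s_i\lambda_i\langle u_i,M_{ij}v_j\rangle=s_j\lambda_j\langle v_j,M_{ji}u_i\rangle\qquad(i,j\in I,\ u_i\in T_i,\ v_j\in T_j). \tag{5.3}$$

Choose a vector $e$ such that $\langle e_i,M_{ij}e_j\rangle\ne0$ on every arc within $I$. Such vectors are dense. Suppose that $e\in T$. If $\lambda_i>0$ and there is an arc from $i$ to $j$, then (5.3) shows that $\lambda_j>0$ and that $e$ determines $\lambda_j/\lambda_i$. By strong connectivity all $\lambda_i$ are positive. After normalization, $\lambda$ is the same for every $T$ containing $e$.

Since $n_i\ge3$, any vector $v$ lies together with $e$ in some such $T$. Applying (5.3) to $v_i$ and $v_j$ gives (5.2) for $i\ne j$. Applying it to $e_i$ and $v_i$ gives $(M_{ii}-M_{ii}^T)e_i=0$. As $e$ ranges over a dense set, each $M_{ii}$ is symmetric. Thus (5.2) holds, a contradiction. □

With a single set and $n\ge3$, an affine strongly monotone problem therefore has an exact formulation of finite size if and only if $M$ is symmetric. When all players are primal and the graph is strongly connected, (5.2) describes the weighted potential games of Monderer and Shapley [13]. For pairwise zero-sum interactions, with identity diagonal blocks and $M_{ij}=-M_{ji}^T$ for $i\ne j$, some type satisfies (5.2) exactly when the graph is bipartite.

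The next example shows that the exceptional set in Theorem 4.1 cannot be removed, and that Theorems 5.1 and 5.2 fail in dimension two.

**Example 5.1** Let $N=1$, $n=2$ and $F(x)=x+Wx$, where $W$ is the counterclockwise rotation by a right angle. In polar coordinates,

$$\langle F(x),dx\rangle=r^2\,d(\log r+\varphi).$$

Clockwise motion around any circle centered at the origin is thus a cycle of improvements. There is no potential near the origin. Such a function would be constant on the spirals $\log r+\varphi=\text{const}$, which all tend to the origin, and hence would be constant near it.

Nevertheless, size two suffices for either type. First compute $u=\operatorname{Proj}_S(0)$. If $u=0$, it is the solution. Otherwise $S$ lies in the half-plane $\langle u,x\rangle>0$. There a branch of $s_1(\log r+\varphi)$ is a potential, and we compose with (2.3).

## 6 Concluding remarks

At a twisted point, one feasible point together with one valid inequality gives the exact formulation (1.3). By Theorem 3.1, no finite number of conditions of the given one-sided type does. In this sense the projection inside Fukushima's objective cannot be eliminated by adding copies of the feasible set.

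The obstruction also survives random or nonuniform choices. The towers in Theorem 3.1 have $K$ children at each non-leaf node. For a uniformly random leaf, the number of marked nodes in Proposition 3.1 is binomial with parameters $\ell$ and $1/K$. For fixed $m$, the fraction of the sets $S^w$ for which a formulation is exact therefore tends to zero as $\ell$ grows, uniformly over all formulations of that type and size. So exactness cannot be restored by drawing the objective at random, or by selecting it from a finite list after inspecting $S$.

Our results concern formulations that must work for varying feasible sets. They do not imply that an individual problem is hard to solve. For nonlinear mappings with several players, we have not determined which behavior on the nowhere dense exceptional set is compatible with finite size. We have also not determined the constants in the logarithmic bounds.
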